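# On the Sparsification of Network Flows and Network Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The network Lasso (nLasso) couples $d$-dimensional local models through a norm penalty on the edges of a graph. Its dual is a flow problem with $d$ commodities. This paper determines how much accuracy is lost when the graph is replaced by a sparse one. With $n$ nodes and a budget of $n\Delta$ edges, where $\Delta\ge\operatorname{polylog} n$, the optimal distortion in the worst case over graphs and norms is
$$\Theta\Big(1+\Big(\frac{\log\min\{d,n\}}{\log\Delta}\Big)^{2}\Big).$$
It is attained by a polynomial-time sampling scheme that knows neither the data nor the norm. For each fixed $\ell_p$ penalty with $p<\infty$, nearly linearly many edges give distortion $1+\varepsilon$ in all dimensions. We also show that two networks whose cuts agree within $1\pm\delta$ carry the same multicommodity flows up to congestion $O(1+\log n/\log(1/\delta))$.

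## 1. Introduction

The nLasso fits one model per node of a graph and penalizes the total variation (TV) of the model parameters [2]. Jung [1] showed that scalar nLasso is dual to a network flow problem, and [3] extended this duality to vector-valued models. The paper [1] closes by suggesting that flows could guide sparsification of the graph without loss of nLasso accuracy.

For scalar models, cut sparsifiers [4, 5] preserve TV within $1\pm\varepsilon$ using $O(n/\varepsilon^2)$ edges. The same holds for norms that embed isometrically in $L_1$, such as $\ell_p$ with $1\le p\le2$.

For a general norm on $\mathbb R^d$, we know of bounds only at two extremes. Sparsification of sums of norms [6] gives distortion $1+\varepsilon$ with $\widetilde O(nd/\varepsilon^2)$ edges, which is no reduction once $d\ge n$. Cut sparsifiers, combined with John's theorem or Bourgain's embedding [7], give distortion $O(\min\{d,\log^2 n\})$ with $O(n)$ edges. The flow sparsifiers of [8] also lose powers of $\log n$.

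We determine the trade-off between these extremes. It resembles the trade-off for spanners, where $n^{1+1/t}$ edges give stretch $O(t)$ [9]. In contrast to spanners, the size is governed by $d^{1/t}$ and the loss is quadratic in $t$. For complete graphs, our upper bound is related to nonlinear spectral gaps [10, 11].

This paper makes the following contributions.

- For every graph and every norm on $\mathbb R^d$, we obtain distortion $O(t^2)$ with $\widetilde O(n\,d^{1/t})$ edges.
- We prove a matching lower bound, even when new edges are allowed.
- We obtain dimension-free $(1+\varepsilon)$-sparsifiers for $\ell_p$ penalties with $2<p<\infty$, and show that none exist for the nuclear norm.
- We sharpen the logarithmic flow-cut gap for pairs of networks with nearly equal cuts.

The upper bound combines expander decomposition and contraction of heavy edges, as in [4, 12], with a variant of the distance oracles of [13]. Compression of an embedding onto random seed nodes also appears in [11]. The lower bound uses large girth and counting, in the tradition of [9, 14].

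**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. We assume $n\ge3$ and write $d_*=\min\{d,n\}$. A metric may vanish on distinct points. The cut metric $\chi_S(i,j)$ equals $1$ if $S$ contains exactly one of $i,j$, and $0$ otherwise.

## 2. Learning Vector-Valued Graph Signals

Let $\mathcal G=(\mathcal V,\mathcal E,\mathbf W)$ be an undirected graph with $n$ nodes and positive edge weights. For a symmetric function $\rho$ on pairs of nodes, write
$$\mathcal G(\rho)=\sum_{\{i,j\}\in\mathcal E}W_{i,j}\,\rho(i,j).$$
Thus $\mathcal G(\chi_S)$ is the weight of the cut defined by $S$.

A graph signal $\mathbf x$ assigns to each node a vector $x_i$ in a normed space $X$, usually $X=(\mathbb R^d,\|\cdot\|)$. Its TV is
$$\mathrm{TV}_{\mathcal G}(\mathbf x)=\sum_{\{i,j\}\in\mathcal E}W_{i,j}\|x_i-x_j\|.$$
Given convex losses $\ell_i:X\to[0,\infty]$ on a sampling set $\mathcal M\subseteq\mathcal V$ and a parameter $\lambda>0$, the nLasso is
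$$\min_{\mathbf x}\ \sum_{i\in\mathcal M}\ell_i(x_i)+\lambda\,\mathrm{TV}_{\mathcal G}(\mathbf x).\tag{1}$$
The dual variables of (1) are flows on the arbitrarily oriented edges [1, 3].

**Definition 1.** A flow with supplies $v_i\in\mathbb R^d$ assigns a vector $f_e\in\mathbb R^d$ to each edge such that

- $\|f_e\|_*\le\lambda W_e$ for each edge, where $\|\cdot\|_*$ is the dual norm;
- outflow minus inflow equals $v_i$ at each node $i$.

The supplies that admit a flow form a compact convex set with support function $\lambda\mathrm{TV}_{\mathcal G}$. Hence a flow exists if and only if
$$\sum_i\langle v_i,x_i\rangle\le\lambda\,\mathrm{TV}_{\mathcal G}(\mathbf x)\quad\text{for all }\mathbf x.\tag{2}$$
For $X=\ell_\infty^d$, these are ordinary $d$-commodity flows in which each commodity may have many sources and sinks.

## 3. Network Lasso and its Sparsifiers

**Definition 2.** Let $\mathcal H$ be a weighted graph on $\mathcal V$. Its *distortion* for $X$ is the least $\alpha\ge1$ such that, after a common rescaling of its weights,
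$$\mathrm{TV}_{\mathcal G}(\mathbf x)\le\mathrm{TV}_{\mathcal H}(\mathbf x)\le\alpha\,\mathrm{TV}_{\mathcal G}(\mathbf x)\quad\text{for all }\mathbf x.\tag{3}$$

By (2), condition (3) says that $\mathcal H$ routes all supplies that $\mathcal G$ routes, and that $\mathcal G$ with capacities multiplied by $\alpha$ routes all supplies that $\mathcal H$ routes.

Every metric $\rho$ on $n$ points is realized in $\ell_\infty^n$ by $x_i=\rho(i,\cdot)$. A sparsifier for $\ell_\infty^n$ therefore serves all norms and dimensions at once.

Let $A(n,d,\Delta)$ be the supremum, over graphs $\mathcal G$ with $n$ nodes and norms on $\mathbb R^d$, of the best distortion achievable with at most $n\Delta$ edges. Our main result determines this quantity.

**Theorem 3.** *For all $n\ge C$, $d\ge1$ and $\Delta\ge(\ln n)^{50}$,*
$$A(n,d,\Delta)=\Theta\Big(1+\Big(\frac{\ln d_*}{\ln\Delta}\Big)^2\Big).$$

The two halves of Theorem 3 hold in the following stronger forms. We have not optimized the exponents of logarithms.

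**Theorem 4.** *Given $\mathcal G$, integers $d,t\ge1$ and $\varepsilon\in(0,1)$, one can compute in polynomial time probabilities $\pi_e$ with*
$$\sum_e\pi_e\le C\,n\,d_*^{1/t}\,(t\ln n/\varepsilon)^{12}$$
*and the following property. Form $\mathcal H$ by keeping each edge independently with probability $\pi_e$, with weight $W_e/\pi_e$. For any fixed norm on $\mathbb R^d$, with probability at least $1-1/n$, all signals satisfy*
$$\frac{1-\varepsilon}{\beta}\,\mathrm{TV}_{\mathcal G}(\mathbf x)\le\mathrm{TV}_{\mathcal H}(\mathbf x)\le(1+\varepsilon)\beta\,\mathrm{TV}_{\mathcal G}(\mathbf x),\tag{4}$$
*where $\beta=4t-3$.*

**Theorem 5.** *Let $\Delta\ge\ln n$. There is an unweighted graph $\mathcal G$ with $n$ nodes such that every weighted graph on the same nodes with at most $n\Delta$ edges has distortion at least $c\,(\ln d_*/\ln(2\Delta))^2$ for $\ell_\infty^d$.*

Theorem 4 is derived in Section 5. Theorem 5 is proved in the supplementary material.

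*Proof of Theorem 3.* The lower bound follows from Theorem 5 and $\alpha\ge1$. For the upper bound, apply Theorem 4 with $\varepsilon=1/2$ and $t=1+\lfloor2\ln d_*/\ln\Delta\rfloor\le\ln n$. The expected number of edges is at most $Cn\sqrt\Delta(\ln n)^{24}\le n\Delta/2$. By Markov's inequality, some outcome has at most $n\Delta$ edges and satisfies (4). Its distortion is at most $3(4t-3)^2$. ∎

## 4. Statistical Aspects

Distortion measures the loss in the quality of nLasso solutions.

**Proposition 6.** *(a) Under (3), every solution of (1) on $\mathcal H$ has objective value on $\mathcal G$ at most $\alpha$ times the optimum.*

*(b) Suppose $\mathcal G$ is connected and $\mathcal H$ has finite distortion greater than $\alpha$ for $\ell_\infty^d$. Then there are convex losses on $\ell_\infty^{2d+1}$ such that every solution on $\mathcal H$, for every $\lambda$, has objective value on $\mathcal G$ at least $\alpha/4$ times the optimum.*

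*Proof.* (a) The objective on $\mathcal H$ lies between $1$ and $\alpha$ times the objective on $\mathcal G$.

(b) Choose signals with $\mathrm{TV}_{\mathcal H}(\mathbf x)=1$, $\mathrm{TV}_{\mathcal H}(\mathbf z)=2$ and $\mathrm{TV}_{\mathcal G}(\mathbf x)>(\alpha/2)\mathrm{TV}_{\mathcal G}(\mathbf z)$. At every node, let $\ell_i$ be zero on the segment
$$\{((1-s_i)x_i,\ s_iz_i,\ Ms_i):0\le s_i\le1\}$$
and infinite elsewhere.

A solution on $\mathcal H$ has TV at most $1$. Since $\mathcal H$ is connected, all its $s_i$ lie within $O(1/M)$ of a common value $s$. The middle block gives $2s\le1+O(1/M)$. The first block then shows that its TV on $\mathcal G$ is at least $\frac12\mathrm{TV}_{\mathcal G}(\mathbf x)-O(1/M)$. The choice $s_i\equiv1$ has TV equal to $\mathrm{TV}_{\mathcal G}(\mathbf z)$. Take $M$ large. ∎

Error bounds certified by a flow on the original graph carry over to the sparsifier.

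**Corollary 7.** *Let $\ell_i(x)=\frac12\|x-\bar x_i-\nu_i\|_2^2$, where $\bar{\mathbf x}$ is the true signal and the noise vectors $\nu_i$ have average $\bar\nu$ over $\mathcal M$. Suppose $\mathcal G$ has a flow with supplies $\nu_i-\bar\nu$ on $\mathcal M$ and zero elsewhere. Under (3), every nLasso solution $\hat{\mathbf x}$ on $\mathcal H$ satisfies*
$$\sum_{i\in\mathcal M}\|\hat x_i-\bar x_i-\bar\nu\|_2^2\le(1+\alpha)\lambda\,\mathrm{TV}_{\mathcal G}(\bar{\mathbf x}).$$

*Proof.* First-order optimality, tested at $\bar{\mathbf x}+\bar\nu$, bounds the left side by
$$\sum_{i\in\mathcal M}\langle\nu_i-\bar\nu,\hat x_i-\bar x_i\rangle+\lambda\mathrm{TV}_{\mathcal H}(\bar{\mathbf x})-\lambda\mathrm{TV}_{\mathcal H}(\hat{\mathbf x}).$$
By (2), the first sum is at most $\lambda\mathrm{TV}_{\mathcal G}(\hat{\mathbf x})+\lambda\mathrm{TV}_{\mathcal G}(\bar{\mathbf x})$. Now use (3). ∎

## 5. Computational Aspects

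A union bound over all signals requires about $d$ sampled edges per node. We reduce this number by taking the union bound over short approximate descriptions of their distances.

**Definition 8.** A normed space has *$(\beta,\eta,b)$-codes* if, for each $u\le4n$, there is a family $\mathcal F_u$ of at most $e^{bu}$ symmetric $u\times u$ matrices with the following property. For any points $y_1,\dots,y_u$ in the unit ball, some $F\in\mathcal F_u$ satisfies
$$\|y_i-y_j\|-\eta\le F(i,j)\le\beta\|y_i-y_j\|+\eta\quad\text{for all }i,j.\tag{5}$$

By clipping, we may assume that all entries lie in $[0,2]$.

**Proposition 9.** *Let $\beta\ge1$, $\varepsilon\in(0,1)$, $L=\beta\ln n/\varepsilon$ and $\eta=cL^{-2}$. From $\mathcal G,\beta,b,\varepsilon$ one can compute in polynomial time probabilities with*
$$\sum_e\pi_e\le Cn(b+\ln n)L^{10}.$$
*For any fixed space with $(\beta,\eta,b)$-codes, with probability at least $1-1/n$, the sampled graph satisfies (4) for all signals.*

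**Proposition 10.** *For integers $t\ge1$ and $\eta\in(0,1/2]$, every $d$-dimensional normed space has $(4t-3,\eta,b)$-codes with $b=Ct\,d^{1/t}\ln(n/\eta)$.*

Both propositions are proved in the supplementary material. The codes appear only in the analysis, so the sampler does not need the norm.

*Proof of Theorem 4.* If $d>n$, replace $X$ by $\ell_\infty^n$. Proposition 10 gives $b=O(d_*^{1/t}L^2)$, where $L=O(t\ln n/\varepsilon)$. Apply Proposition 9. ∎

When $d\ge n$, any sufficiently accurate cut sparsifier already attains the optimal distortion.

**Theorem 11.** *Let $1/n\le\delta\le1/2$, and suppose $|\mathcal H(\chi_S)-\mathcal G(\chi_S)|\le\delta\,\mathcal G(\chi_S)$ for all $S\subseteq\mathcal V$. Then for every metric $\rho$, each of $\mathcal G(\rho)$ and $\mathcal H(\rho)$ is at most $C\ln n/\ln(1/\delta)$ times the other.*

Bourgain's embedding gives only $C\ln n$ here, however small $\delta$ is. Our proof, in the supplementary material, approximates a metric by a combination of cuts with *signed* coefficients.

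The deterministic algorithm of [5] meets the hypothesis with $O(n/\delta^2)$ edges. For $d\ge n$, this extends Theorem 3 to all $\Delta\ge\ln n$.

## 6. Examples

Whether a particular norm allows distortion close to $1$ depends on its geometry.

**Corollary 12.** *Fix $2<p<\infty$ and $\varepsilon\in(0,1)$. Every graph has a reweighted subgraph with at most $C_p\,n(\ln n/\varepsilon)^{Cp^2}$ edges that preserves the TV of all $\ell_p$-valued signals, in all dimensions, within $1\pm\varepsilon$.*

*Proof.* By Proposition 9 and Markov's inequality, it suffices to construct $(1,\eta,b)$-codes with $b\le C_p\eta^{-Cp^2}\ln n$. Put $\zeta=c_p\eta^p$. Round each nonzero coordinate of each $y_i$ towards zero to a signed power of $1+\zeta$. This changes $\|y_i-y_j\|_p^p$ by $O_p(\zeta)$.

For rounded scalars $a,a'$, let $m\le M$ be their absolute values, and put
$$\kappa(a,a')=|a-a'|^p-|a|^p-|a'|^p.$$
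Then $|\kappa|\le C_pmM^{p-1}$. Let $\tilde\kappa=\kappa$ if $m>\zeta M$, and $\tilde\kappa=0$ otherwise, so that $|\kappa-\tilde\kappa|\le C_p\zeta M^p$.

With orthonormal vectors $e_a$, define
$$g(a)=|a|^{p/2}e_a,\qquad h(a')=\sum_{a\ne0}\tilde\kappa(a,a')|a|^{-p/2}e_a.$$
We have $\langle g(a),h(a')\rangle=\tilde\kappa(a,a')$. The vector $h(a')$ has $O(\zeta^{-2})$ nonzero entries, each with square at most $C_p\zeta^{2-p}|a'|^p$. Concatenating over coordinates gives vectors with $\|g_i\|_2\le1$, $\|h_j\|_2\le C_p\zeta^{-p/2}$ and
$$\|y_i-y_j\|_p^p=\|y_i\|_p^p+\|y_j\|_p^p+\langle g_i,h_j\rangle+O_p(\zeta).$$

The Johnson–Lindenstrauss lemma [15] maps these $O(n)$ vectors to dimension $O(\tau^{-2}\ln n)$, changing each inner product by at most $\tau$ times the product of the norms. Take $\tau=\zeta^{1+p/2}$. Record each image in a $\tau$-net and each $\|y_i\|_p^p$ to accuracy $\zeta$. This takes $O_p(\zeta^{-p-3}\ln n)$ bits per point. It determines the $p$-th powers of all distances within $O_p(\zeta)$, and hence the distances within $\eta$. ∎

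**Proposition 13.** *For the nuclear norm on matrices of unrestricted size, every sparsifier of the complete graph with $o(n^2)$ edges has distortion at least $2-o(1)$.*

*Proof.* Let $\mathsf X_i,\mathsf Z_i$ be the real Pauli matrices acting on the $i$-th factor of $(\mathbb R^2)^{\otimes n}$. For a set $J$ of node pairs, put
$$P_i=\mathsf X_i\prod_{j<i,\ \{i,j\}\in J}\mathsf Z_j.$$
These symmetric involutions anticommute for pairs in $J$ and commute otherwise. Also $\operatorname{tr}P_iP_j=0$ for $i\ne j$. Thus $2^{-n}(P_i-P_j)$ has nuclear norm $\sqrt2$ on $J$ and $1$ off $J$. Take $J$ to be the edge set of $\mathcal H$, and then its complement. The two values of $\mathrm{TV}_{\mathcal H}/\mathrm{TV}_{\mathcal G}$ differ by a factor $2-o(1)$. ∎

## 7. Conclusion

We have determined, up to absolute constants, the worst-case cost of sparsifying nLasso and its dual flow network once the edge budget exceeds $n\operatorname{polylog}n$. The cost is logarithmic in the model dimension in each direction of (4), and both losses are unavoidable. The exact order for smaller budgets remains open. Our lower bound also keeps the node set fixed, so it leaves open whether auxiliary unlabeled nodes can reduce $t^2$ to $t$.

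## 8. Supplementary Material

**Proof of Proposition 10.** We use the hierarchy of [13], but stop when it becomes affordable to store coordinates.

Let $\rho$ be the metric on $y_1,\dots,y_u$, and put $q=d^{-1/t}$. Start with $A_0=\{1,\dots,u\}$. For $l<t-1$, form $A_{l+1}$ by keeping each element of $A_l$ independently with probability $q$. Distances to an empty set are infinite.

Link each point $i$ to a nearest point $a_l(i)$ of each nonempty $A_l$. For $l<t-1$, also link it to all points of
$$B_l(i)=\{a\in A_l:\rho(i,a)<\rho(i,A_{l+1})\}.$$
List $A_l$ by distance from $i$. All of $B_l(i)$ precedes the first kept element, so $\mathbb E|B_l(i)|\le1/q$. Moreover, $d\,\mathbb E|A_{t-1}|=u/q$. Hence some outcome satisfies
$$\#\text{links}+d\,|A_{t-1}|\le2tu\,d^{1/t}.$$

Record every link, with its length rounded up to a multiple of $\eta/4$. Record every point of $A_{t-1}$ by its index and a nearest element of a fixed $(\eta/8)$-net of the unit ball. The net can be chosen with at most $(24/\eta)^d$ elements. The record takes $O(tu\,d^{1/t}\ln(n/\eta))$ bits.

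To decode, additionally join each pair in $A_{t-1}$ by a link whose length is the distance of their net points plus $\eta/4$. Let $F$ be the resulting shortest-path distance. No link is shorter than the true distance, so $F\ge\rho$.

For the upper bound, fix $i,j$ and put $s=\rho(i,j)$. Suppose both points are within $ls$ of $A_l$, which holds for $l=0$, and suppose $l<t-1$.

- If $a_l(i)\in B_l(j)$ or $a_l(j)\in B_l(i)$, two links give $F(i,j)\le(2l+1)s+\eta$.
- Otherwise, the definition of $B_l$ shows that both points are within $(l+1)s$ of $A_{l+1}$.

If this induction reaches $l=t-1$, use the path $i,a_l(i),a_l(j),j$. It gives
$$F(i,j)\le2(t-1)s+(2t-1)s+\eta=(4t-3)s+\eta.$$
Thus (5) holds. ∎

**Proof of Proposition 9.** For a signal $\mathbf x$ and an edge $e=\{i,j\}$, write $\rho_e=\|x_i-x_j\|$. Let $\gamma$ be a small constant multiple of $\varepsilon$. The constant in $\eta=cL^{-2}$ is chosen smaller still.

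*Step 1: sampling with an additive error.* Consider a loopless multigraph with at most $3n$ nodes and degrees at most $D$. Put $K=C(b+\ln n)\eta^{-4}$. Keep each edge independently with probability $\pi=\min\{1,K/D\}$. Let $\xi_e=1/\pi$ for kept edges and $\xi_e=0$ otherwise.

We claim that, with probability at least $1-n^{-3}$, the $\xi$-weighted degrees are at most $2D$ and
$$\sum_ew_e\rho_e\le\beta\sum_ew'_e\rho_e+18\beta\eta D\sum_i\|x_i\|\tag{6}$$
holds for all signals and both choices $(w,w')=(1,\xi)$ and $(w,w')=(\xi,1)$.

A *test vector* of order $u\ge1$ is specified by a set $U$ of $u$ nodes, two subsets $T,T'\subseteq U$, and a matrix $F\in\mathcal F_{u+1}$. Number $U$ in increasing order and give all other nodes the number $u+1$, so that $F$ assigns a value $F(e)$ to each edge. Put $f_e=F(e)$ if $e$ meets $T$ and avoids $T'$, and $f_e=0$ otherwise.

There are at most $(12n)^ue^{2bu}$ test vectors of order $u$. Each has at most $Du$ nonzero entries, all in $[0,2]$. If $\pi<1$, Bernstein's inequality shows that
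$$\Big|\sum_e(\xi_e-1)f_e\Big|\le\eta^2Du\tag{7}$$
fails with probability at most $2\exp(-\eta^4Ku/9)$. If $\pi=1$, it always holds. The same estimate, with $u=1$, applies to the indicator of the edges at one node. A union bound gives (7) for all test vectors, together with the degree bound, with the claimed probability.

Now fix any signal. For $r\in\{2^k:k\in\mathbb Z\}$, put
$$T_r=\{i:r/2<\|x_i\|\le r\},\quad T'_r=\{i:\|x_i\|>r\},\quad U_r=\{i:\|x_i\|>\eta r\}.$$
Let $E_r$ consist of the edges that meet $T_r$ and avoid $T'_r$. These edge sets are disjoint and cover all edges with $\rho_e>0$.

Suppose $T_r\ne\emptyset$. Put $y_i=x_i/r$ on $U_r\setminus T'_r$ and $y_i=0$ elsewhere. On $E_r$, the distance $\|y_i-y_j\|$ differs from $\rho_e/r$ by at most $\eta$. Apply (5) to $(y_i)_{i\in U_r}$ and the origin. This gives a test vector of order $|U_r|$, supported on $E_r$, with
$$\rho_e/r-2\eta\le f_e\le\beta\rho_e/r+2\beta\eta\qquad(e\in E_r).$$
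Both $w$ and $w'$ give $E_r$ total weight at most $2D|T_r|$. By (7),
$$\sum_{E_r}w_e\rho_e\le\beta\sum_{E_r}w'_e\rho_e+8\beta\eta Dr|T_r|+\eta^2Dr|U_r|.$$
Finally, $\sum_rr|T_r|\le2\sum_i\|x_i\|$ and $\sum_rr|U_r|\le(2/\eta)\sum_i\|x_i\|$. Summing over $r$ proves (6).

*Step 2: removing the additive error.* We use the theorem of Leighton and Rao [16]. In a multigraph on a node set $\mathcal C$ with $|\mathcal C|\ge2$, one can find in polynomial time a set $S$ with $0<|S|\le|\mathcal C|/2$ such that every metric $\rho$ satisfies
$$\frac{|\partial S|}{|S|\,|\mathcal C\setminus S|}\sum_{i,j\in\mathcal C}\rho(i,j)\le C\ln|\mathcal C|\sum_e\rho_e.\tag{8}$$
Here $\partial S$ is the set of edges leaving $S$.

Consider a loopless multigraph with $k\le n$ nodes and $m\le n^2$ edges. If $m\le k$, keep all edges with $\xi_e=1$. Otherwise put $D=\lceil m/k\rceil\le2m/k$. Split each node into as few copies as possible of degree at most $D$. There are at most $3k$ copies in total, and a signal gives each copy the value of its original node.

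Put $\phi=1/(12\log_2(3n))$. Recursively divide the copies along the cut from (8) whenever $|\partial S|\le\phi D|S|$. Each copy lies on the smaller side at most $\log_2(3n)$ times. So at most $3k\phi D\log_2(3n)\le m/2$ edges are cut.

In a final part $\mathcal C$ with at least two nodes, the fraction in (8) exceeds $\phi D/|\mathcal C|$. Averaging over $j$ shows that, for every signal, some $o\in\mathcal C$ satisfies
$$D\sum_{i\in\mathcal C}\|x_i-x_o\|\le C\ln^2n\sum_{e\subseteq\mathcal C}\rho_e.$$
Sample inside each final part as in Step 1, and apply (6) to $\mathbf x-x_o$. Since $C\beta\eta\ln^2n\le\gamma$, the edges of each part satisfy
$$\sum\xi_e\rho_e\le(\beta+\gamma)\sum\rho_e,\qquad(1-\gamma)\sum\rho_e\le\beta\sum\xi_e\rho_e.\tag{9}$$

Repeat the procedure on the cut edges, viewed on the original $k$ nodes. There are $O(\log n)$ rounds, and each keeps at most $Kk$ edges in expectation.

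On the events from Step 1, summing shows that (9) holds for the whole multigraph. The degree bounds also give $\sum\xi_e\le3kD\le6m$ in a round that starts with $m$ edges. Over all rounds, $\sum\xi_e$ is therefore at most $13$ times the initial number of edges.

*Step 3: arbitrary weights.* Put $\omega_l=(1+\gamma)^l$. Class $l$ consists of the edges with $\omega_l\le W_e<\omega_{l+1}$. Let $h$ be the least integer with $(1+\gamma)^h\ge\beta n^2/\gamma$.

For each nonempty class $l$, contract the components formed by the edges of weight at least $\omega_{l+h}$. Discard the class-$l$ edges that become loops, setting $\xi_e=0$. The remaining class-$l$ edges form a multigraph with $k_l$ non-isolated nodes. Apply Step 2 to it. This defines all the probabilities $\pi_e$, and $\mathcal H$ has weights $\xi_eW_e$.

To bound the size, let $c_l$ be the number of components formed by the edges of weight at least $\omega_l$. Then $k_l\le2(c_{l+h}-c_l)$, so $\sum_lk_l\le2hn$. The expected number of edges is
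$$O(Khn\log n)=O\big(n(b+\ln n)L^{10}\big).$$

At most $n^2$ parts contain an edge, so all events from Step 1 hold with probability at least $1-1/n$. Assume that they do.

Choose a representative node in each contracted component. For an edge $e$ of class $l$, let $\rho'_e$ be the distance between the signal values at its two representatives. Each endpoint is joined to its representative by a simple path of edges of weight at least $\omega_{l+h}$. Hence
$$W_e|\rho_e-\rho'_e|\le\frac{2W_e}{\omega_{l+h}}\mathrm{TV}_{\mathcal G}(\mathbf x)\le\frac{4\gamma}{\beta n^2}\mathrm{TV}_{\mathcal G}(\mathbf x).$$
Since $\sum_e(1+\xi_e)=O(n^2)$, replacing $\rho$ by $\rho'$ changes both total variations by $O(\gamma/\beta)\,\mathrm{TV}_{\mathcal G}(\mathbf x)$.

Discarded edges have $\rho'_e=0$, so (9) holds for $\rho'$ on each entire class. Multiply it by $\omega_l$, sum over $l$, and use $\omega_l\le W_e\le(1+\gamma)\omega_l$. This gives
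$$\mathrm{TV}_{\mathcal H}\le(1+O(\gamma))\beta\,\mathrm{TV}_{\mathcal G},\qquad(1-O(\gamma))\,\mathrm{TV}_{\mathcal G}\le\beta\,\mathrm{TV}_{\mathcal H},$$
which implies (4). ∎

**Proof of Theorem 5.** Put
$$v=d_*,\qquad\Lambda=\lceil2\Delta\rceil,\qquad k=\Big\lfloor\frac{\ln v}{24\ln\Lambda}\Big\rfloor,\qquad m=v\Lambda^5.$$
Distortion is always at least $1$, so we may assume that $k$ exceeds a large constant. Then $v$ is large and $\Lambda\ge\ln v\ge k$.

*The graph.* Draw $m$ independent uniform pairs of distinct nodes from a set of $v$ nodes. With probability tending to one as $v\to\infty$, the resulting multigraph is connected and has the following properties.

1. All degrees are at most $4\Lambda^5$.
2. There are at most $v$ cycles of length at most $2k$, counting pairs of parallel edges.
3. For every simple graph $Q$ on these nodes with degrees at most $\Lambda^4$, fewer than $m/2$ drawn pairs have distance less than $k$ in $Q$.

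Connectivity is standard, since $m\ge v\ln^5v$. Property 1 follows from the Chernoff bound. For property 2, the expected number of cycles of length $l$ is at most $(2m/(v-1))^l\le\Lambda^{6l}$. These bounds sum to at most $2\sqrt v$, and Markov's inequality applies.

For property 3, a fixed $Q$ has at most $v\Lambda^{4k}\le v^{7/6}$ pairs at distance less than $k$. This is at most a fraction $v^{-1/2}$ of all pairs, so the failure probability is at most $2^mv^{-m/4}$. There are at most $v^{v\Lambda^4}=v^{m/\Lambda}$ choices of $Q$, and a union bound finishes the check.

Fix such a multigraph. While a cycle of length at most $2k$ remains, delete one of its edges. At most $v$ deletions leave a connected simple graph $\mathcal G_0$ of girth greater than $2k$. Let $\mathcal G$ consist of $\lfloor n/v\rfloor$ disjoint copies of $\mathcal G_0$ and isolated nodes.

Suppose $\mathcal H$ has at most $n\Delta$ edges and satisfies (3). It has no edges between components of $\mathcal G$, because their indicator signals have zero TV on $\mathcal G$. Its restriction $\mathcal H_0$ to some copy therefore has at most $v\Lambda$ edges. Every metric on that copy is realized in $\ell_\infty^d$, so
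$$\mathcal G_0(\rho)\le\mathcal H_0(\rho)\le\alpha\,\mathcal G_0(\rho)\quad\text{for every metric }\rho.\tag{10}$$
We may assume $\alpha\le k^2\le\Lambda^2$. Let $\Omega$ be the total weight of $\mathcal H_0$.

*The first factor $k$.* At most $2v/\Lambda^3$ nodes have more than $\Lambda^4$ neighbours in $\mathcal H_0$. By (10) for singleton cuts and property 1, the edges at these nodes have total weight at most
$$\frac{2v}{\Lambda^3}\cdot4\alpha\Lambda^5\le\frac{8m}{\Lambda}.$$
Delete these edges to obtain $Q$. Let $\rho_1$ be the hop distance in $Q$, truncated at $k$. Property 3 and (10) give
$$k(m/2-v)\le\mathcal G_0(\rho_1)\le\mathcal H_0(\rho_1)\le\Omega+8km/\Lambda.$$
Hence $\Omega\ge km/4$.

*The second factor $k$.* By the girth bound, the endpoints of an edge of $\mathcal H_0$ are joined by at most one path of length less than $k$ in $\mathcal G_0$. Delete one edge from each such path, for at most $v\Lambda$ deletions in total. Let $\rho_2$ be the hop distance in the remaining graph, truncated at $k$. Every edge of $\mathcal H_0$ has $\rho_2$-length $k$. Thus
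$$k^2m/4\le k\Omega=\mathcal H_0(\rho_2)\le\alpha(m+kv\Lambda)\le2\alpha m,$$
and $\alpha\ge k^2/8$. ∎

**Proof of Theorem 11.** We show that, for every metric $\rho$ on $n$ points and every real $t\ge1$, there are real coefficients $a_S$ with
$$\rho\le\sum_Sa_S\chi_S\le Ct\rho,\qquad\sum_S|a_S|\chi_S\le Cn^{1/t}(t+\ln n)\rho.\tag{11}$$
Given (11),
$$\mathcal H(\rho)\le\sum_Sa_S\mathcal G(\chi_S)+\delta\sum_S|a_S|\mathcal G(\chi_S)\le C\big(t+\delta n^{1/t}(t+\ln n)\big)\mathcal G(\rho).$$
For $t=2\ln n/\ln(1/\delta)$, the right side is $O(t)\mathcal G(\rho)$. The hypothesis also holds with the graphs interchanged and $2\delta$ in place of $\delta$, which gives the reverse bound.

The construction uses sparse covers, an idea from [18], and summation over scales as in [19]. We need the following result [17, Lemma 3.1], where $B(i,s)$ is a closed ball. For each $R>0$ there is a random partition $\mathcal P$ into sets of diameter at most $R$ such that, for all $i$ and $0<s\le R/8$,
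$$\Pr[B(i,s)\subseteq\mathcal P(i)]\ge g_i(R)^{-16s/R},\qquad g_i(R)=\frac{|B(i,R)|}{|B(i,R/8)|}.$$
Here $\mathcal P(i)$ is the part containing $i$.

*One scale.* Identify points at distance zero. Fix $r\in\{2^k:k\in\mathbb Z\}$ and put $R=128tr$. In rounds $l=1,2,\dots$, independently draw such a partition and a uniform threshold $\theta_l\in(0,r)$. For each part $P$ of round $l$, define
$$h_P(i)=\min\{4r,\rho(i,\mathcal V\setminus P)\},\qquad P^{(a)}=\{h_P>\theta_l+ar\}\quad(a=0,1,2).$$
Let $A_P$ be $P^{(1)}$ minus all sets with superscript $(1)$ from earlier rounds. Let $N_P$ be $P^{(0)}$ minus all sets with superscript $(2)$ from earlier rounds.

Almost surely, the nonempty sets $A_P$ partition $\mathcal V$, and $A_P\subseteq N_P\subseteq P$. Since the functions $h_P$ are $1$-Lipschitz, $N_P$ contains every point within distance $r$ of $A_P$. Summing over the parts of all rounds, put
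$$F_r=\tfrac12\sum_P\big(\chi_{A_P}+\chi_{N_P}-\chi_{N_P\setminus A_P}\big),\qquad M_r=\sum_P\big(\chi_{A_P}+\chi_{N_P}\big).$$
A part contributes $1$ to $F_r(i,j)$ if one point lies in $A_P$ and the other outside $N_P$, and it contributes $0$ otherwise. Thus $0\le F_r\le2$, with $F_r=0$ when $\rho\le r$ and $F_r=2$ when $\rho>R$. Taking absolute values of the coefficients of $F_r$ gives at most $M_r$.

*Bounding $M_r$.* Let $\tau_i$ be the first round in which $B(i,4r)$ lies inside a part. It is geometric with success probability
$$q_i\ge g_i(R)^{-1/(2t)}\ge n^{-1/(2t)}.$$
After round $\tau_i$, no point within distance $r$ of $i$ belongs to any $A_P$ or $N_P$. Hence $M_r(i,j)\le2+\tau_i+\tau_j$, and $\mathbb EM_r(i,j)\le4n^{1/t}$.

Now suppose $\rho(i,j)\le r$. Call a round *bad* if one of its sets $P^{(a)}$ separates $i$ and $j$. Given the partition, this has probability at most $2\rho(i,j)/r$. It is impossible when $B(i,4r)$ lies inside a part. So a round is bad with probability $\mu\le2(1-q_i)\rho(i,j)/r$.

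We have $M_r(i,j)\le4\tau_i$, and $M_r(i,j)=0$ unless a bad round precedes $\tau_i$. Using $1-q_i\le\ln g_i(R)/(2t)$,
$$\mathbb EM_r(i,j)\le4\sum_{l\ge1}(1-q_i)^{l-1}\mu\Big(l+\frac1{q_i}\Big)=\frac{8\mu}{q_i^2}\le\frac{8n^{1/t}\rho(i,j)\ln g_i(R)}{tr}.$$

*All scales.* Define $\sum_Sa_S\chi_S=\sum_r128tr\,\mathbb EF_r$. The scale with $\rho(i,j)/2\le R<\rho(i,j)$ contributes at least $\rho(i,j)$. Only scales $r<\rho(i,j)$ contribute at all, so the total is $O(t)\rho(i,j)$. This is the first part of (11).

In $\sum_r128tr\,\mathbb EM_r(i,j)$, the scales $r<\rho(i,j)$ contribute $O(tn^{1/t})\rho(i,j)$. The other scales contribute $O(n^{1/t}\ln n)\rho(i,j)$, because $\sum_r\ln g_i(128tr)\le3\ln n$ by telescoping. This proves that the coefficients of all nontrivial cuts converge absolutely, and it gives the second part of (11). ∎
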